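# Making the Errors Cancel: Rate-Optimal Relabeling Under Latent Grouped Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a fraction $\eta$ of $n$ units is assigned to the wrong latent group, statistics computed from the estimated labels are typically off by order $\eta$, and standard inference requires $\eta=o(n^{-1/2})$. This paper shows how to rearrange the labels so that their errors cancel. I consider the linear grouped fixed-effects model with a known number of separated groups and unrestricted dependence between groups and regressors. The errors have an unknown light-tailed distribution, are independent of the regressors within groups, and are large only with a small tail-weighted probability, bounded by $\eta\ge 1/n$. I assume either that the groups share one error distribution, or that we observe a conditionally independent proxy label with error rate at most $\eta$ and a variable whose mean differs across groups. Starting from any sufficiently accurate classifier, and without validation data, I construct labels that reproduce the group-level sample moments of the true labels to order $\sqrt{\eta/n}$. This holds uniformly over a chosen class of moment functions of bounded complexity, which must be Lipschitz in the outcome if no proxy is used. Least squares and regular GMM estimators built from the class then differ from their oracle versions by $o_p(n^{-1/2})$ whenever $\eta\to0$, however slowly. The rate is minimax optimal, no fixed unit-by-unit rule attains it uniformly, and it deteriorates to $\eta$ if both conditions are dropped.

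*JEL Classification:* C14, C23, C38.

*Key words:* Latent Grouped Heterogeneity, Misclassification, Oracle Property, Grouped Fixed-Effects.

## 1 Introduction

Empirical work with latent groups usually has two steps. A classifier assigns each unit a label, and the labels are then used as if they were observed. The classical justification is that misclassification disappears very quickly. Bonhomme and Manresa (2015), for instance, obtain the oracle distribution for the grouped fixed-effects (GFE) estimator when $T$ grows at least like a power of $n$.

González-Casasús (2026) studies what happens when it does not. A misclassification rate of order $n^{-1/2}$ already shifts the limit distribution of least squares, and he widens the confidence interval using calibrated bounds on that rate. He also finds that the shift depends on which units are misclassified: under his conditions, GFE has half the bias of an equally accurate proxy-based classifier. This raises a question. If one pattern of errors halves the bias of one estimator, can another remove the bias of all the estimators a researcher may wish to compute?

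In this paper, I show that it can, and I determine how well. The setting is the linear grouped model with a known number of separated groups and light-tailed errors that are independent of the regressors within groups. A small number $\eta\ge1/n$ bounds the tail-weighted frequency of large errors. I measure the *distortion* of a vector of labels as the largest change it causes in a group-level sample moment, relative to the true labels, over a class of moment functions of bounded complexity.

The main result is a square-root law. The output of any classifier that is wrong for at most a small constant fraction of units can be turned into labels with distortion $O_p(\sqrt{\eta/n})$. On the order of $n\eta$ labels may still be wrong, but they do the damage of $\sqrt{n\eta}$. The result requires one of two conditions. Either the groups share an error distribution and the moment functions are Lipschitz in the outcome, or we observe an accurate, conditionally independent proxy label together with a variable whose mean differs across groups. No distribution or error rate needs to be known. The initial classifier needs no exogeneity property, and the constants do not depend on $T$, which may equal one.

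Under these conditions, the requirement $\sqrt n\,\eta\to0$ for the oracle property is replaced by $\eta\to0$. The same labels serve least squares and nonlinear GMM, with no change to the estimators, standard errors or critical values. With sub-Gaussian errors, the oracle $\sqrt{nT}$ theory for the slope applies when $T=o(n)$ diverges arbitrarily slowly.

A second result gives the limits of classification. No classifier improves on $\sqrt{\eta/n}$, even if the data-generating process (DGP) is known. A fixed rule that labels units one at a time suffers distortion of order $\eta$ in the worst case, even if it randomizes and knows the coefficients and the error distribution. Every classifier does so if both conditions above are dropped, or if there is no proxy and the errors have only polynomial moments.

The closest antecedent of the relabeling step is Dong, Schein, Wang and Garg (2024). They choose labels jointly to match class totals implied by given class probabilities, and show that unit-by-unit rules are suboptimal. Balanced imputation (Chauvet, Deville and Haziza, 2011) and plausible values (Mislevy, 1991) have a similar aim. Here class probabilities are not available, because both the error distribution and the dependence of groups on regressors are nonparametric, and the target moments must be estimated more precisely than $n^{-1/2}$.

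To estimate them I use three known devices. Weighting by an inverse misclassification matrix follows Bolck, Croon and Hagenaars (2004). The eigendecomposition used with a proxy follows Hu (2008). Series inversion of a location mixture appears in Bordes, Mottelet and Vandekerkhove (2006), who, like Hunter, Wang and Hettmansperger (2007), assume symmetric errors; see also Jochmans, Henry and Salanié (2017) on identification from tails. I run the inversion outward on each side of the groups, so that only the rare large errors add noise.

Other work limits or corrects the bias of a given estimator. Dzemski and Okui (2021) obtain the oracle rate when misclassification is sufficiently rare. Luo, Guo and Gu (2026) identify $n^{-1/2}$ as the threshold for two-stage least squares in a latent class model. Battaglia, Christensen, Hansen and Sacher (2024) correct regressions at that threshold using outside information on error rates. González-Casasús (2026, Theorem 4) does so by combining two classifiers with equal error rates. Akgün and Okui (2026) allow groups that are not separated, which I do not, and conduct inference on parameters defined by the estimated groups.

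Section 2 presents the model, and Section 3 constructs the labels. Section 4 establishes their oracle property, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the Appendix.

## 2 Grouped Panel Data Model

Consider
$$y_i=\alpha_{g_i}+x_i'\beta+\epsilon_i,\qquad i\in[n]=\{1,\dots,n\},$$
where $y_i,\alpha_g,\epsilon_i\in\mathbb R^T$, the matrix $x_i$ is $K\times T$, and $g_i\in[G]$ is latent. The number $G\ge2$ is known, and $\pi_g=\mathbb P(g_i=g)$. A vector $w_i$ collects any other variables to be used later, such as a treatment or a second outcome. The data are $z_i=(w_i,x_i,y_i)$.

On $\mathbb R^T$, let $\langle u,v\rangle=u'v/T$ and $|u|^2=\langle u,u\rangle$. For a matrix $x$ with rows $x^k$, let $|x|^2=\sum_k|x^k|^2$. Other vectors and matrices carry the Euclidean norm. Fix constants $0<c_0<1\le C_0$.

**Assumption 1** *The vectors $(w_i,x_i,g_i,\epsilon_i)$ are i.i.d., and:*

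*(a) Given $g_i$, the error $\epsilon_i$ has mean zero and is independent of $(w_i,x_i)$.*

*(b) $\pi_g\ge c_0$, $|\alpha_g|\le C_0$, $|\beta|\le C_0$, and $|\alpha_g-\alpha_k|\ge c_0$ for $g\ne k$.*

*(c) $\mathbb E\,e^{c_0(|w_i|+|x_i|)}\le C_0$ and $T^{-1}\sum_{t,g}\pi_g\mathrm{Var}(x_{it}\mid g_i=g)\succeq c_0\mathrm I_K$.*

No model or smoothness condition is imposed on $\mathbb P(g_i=g\mid w_i,x_i)$, so the $\alpha_g$ are fixed effects. The errors may be serially dependent, skewed or discrete.

The next assumption uses two positive constants $r$ and $\lambda$. They depend only on $(G,c_0,C_0)$ and are defined in (A.2).

**Assumption 2** *For some constant $C_1$, $\mathbb E\,e^{\lambda|\epsilon_i|}\le C_1$. Moreover,*
$$\sup_{|\theta|\le1}\mathbb E\big[e^{\lambda|\epsilon_i|}\,\mathbb 1\{|\langle\theta,\epsilon_i\rangle|>r\}\big]\le\eta .$$

Since $r<c_0/2$, assigning each unit to the nearest true center errs with probability at most $G^2\eta$. Two leading cases follow. In both, $c$ and $C$ are positive constants.

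**Example 1 (Short panels and cross-sections)** *Let $\epsilon_i=\sigma\xi_i$ with $\mathbb E\,e^{|\xi_i|}\le C$. For small $\sigma$, Assumption 2 holds with $\eta=\max\{Ce^{-c/\sigma},1/n\}$.*

**Example 2 (Slowly growing panels)** *Let $\mathbb E\,e^{v'\epsilon_i}\le e^{Cv'v}$ for all $v\in\mathbb R^T$. Then $|\epsilon_i|$ has exponential moments bounded in $T$, and $\langle\theta,\epsilon_i\rangle$ is sub-Gaussian with scale $O(T^{-1/2})$. By the Cauchy–Schwarz inequality, Assumption 2 holds with $\eta=\max\{C'e^{-cT},1/n\}$.*

**Assumption 3** *One of the following holds.*

*(R) Residuals only: the distribution of $\epsilon_i$ given $g_i=g$ does not depend on $g$.*

*(P) Proxy: each unit also carries a label $g_i^P$, sampled i.i.d. with the other variables and independent of $z_i$ given $g_i$, such that $\mathbb P(g_i^P\ne g\mid g_i=g)\le\eta$. Moreover, the means $\mu_g=\mathbb E[w_{i1}\mid g_i=g]$ satisfy $|\mu_g-\mu_k|\ge c_0$ for $g\neq k$.*

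Under (P), the error distribution may differ across groups, and $w_{i1}$ may be a function of the regressors.

The analyses to be protected are described by a pointwise measurable class $\mathcal H$ of real functions of $z$. Let $H(z)=(1+|w|+|x|+|y|)^\kappa$ for a fixed $\kappa\ge2$. I always include in $\mathcal H$ the least squares moments
$$\mathcal H_0=\{1,\ \langle\theta,y\rangle,\ \langle\theta,x^k\rangle,\ \langle x^k,x^l\rangle,\ \langle x^k,y\rangle:\ |\theta|\le1,\ k,l\in[K]\}.$$

**Assumption 4** *(a) $|h|\le H$ for all $h\in\mathcal H$.*

*(b) For some $V\ge1$, all finite collections of points $z_i$ and numbers $\xi_i$, and independent random signs $\varsigma_i$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\varsigma_i\xi_ih(z_i)\Big|\le V\Big(\sum_i\xi_i^2H(z_i)^2\Big)^{1/2}.$$

*(c) In case (R) only, $|h(w,x,y)-h(w,x,\tilde y)|\le\{H(w,x,y)+H(w,x,\tilde y)\}|y-\tilde y|$ for all $h\in\mathcal H$.*

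The class $\mathcal H_0$ satisfies Assumption 4 with $V=(K+2)^2$. Part (b) is preserved under finite unions, with the constants added. By Dudley's inequality, it holds for classes with a finite uniform entropy integral, including VC classes (van der Vaart and Wellner, 1996). It also holds for the unit ball of a reproducing kernel Hilbert space whose kernel is at most $H^2$ on the diagonal. When the dimension of $z$ is fixed, a weighted Sobolev ball is of this type. It contains a multiple of every sufficiently smooth function whose derivatives obey a given polynomial growth bound, so later models need not be specified in advance.

The distortion of labels $\hat g=(\hat g_1,\dots,\hat g_n)$ is
$$D(\hat g)=\max_{g\in[G]}\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\big(\mathbb 1\{\hat g_i=g\}-\mathbb 1\{g_i=g\}\big)h(z_i)\Big|.$$

## 3 Relabeling

The procedure first estimates the sample moments that the true labels would produce. It then finds labels that match them.

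Call a collection $S=(S_1,\dots,S_G)$ of signed measures a *table*. Write $S_gh=\int h\,dS_g$ and $\|S\|=\max_g\sup_{h\in\mathcal H}|S_gh|$. Probability vectors $\tau_i$ on $[G]$ define the table $S^\tau_gh=n^{-1}\sum_i\tau_{ig}h(z_i)$, and hard labels are a special case. If $S^*$ is the table of the true labels, then $D(\hat g)=\|S^{\hat g}-S^*\|$.

Least squares maps a table to a value $\Lambda(S)=(b,a,p)$ of the parameter $\vartheta_0=(\beta,\alpha,\pi)$. With $p_g=S_g1$, $\bar x_g=S_gx/p_g$ and $\bar y_g=S_gy/p_g$, it is given by
$$\Sigma=\frac1T\sum_g\big(S_g[xx']-p_g\bar x_g\bar x_g'\big),\qquad b=\Sigma^{-1}\frac1T\sum_g\big(S_g[xy]-p_g\bar x_g\bar y_g\big),\qquad a_g=\bar y_g-\bar x_g'b.$$

### 3.1 Correcting the Group Moments

Fix a candidate $\vartheta=(b,a,p)$ and let $u_i=y_i-x_i'b$. For $c$ in the finite set $\mathcal C=\{(1,t,\dots,t^{G-1}):t\in[G^3]\}$, define
$$\gamma_c(a)=\min_{g\ne k}\Big|\Big\langle\sum_lc_la_l,\ a_g-a_k\Big\rangle\Big|,\qquad \theta=\frac{\sum_lc_la_l}{\gamma_c(a)}.$$
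The projected centers $\langle\theta,a_g\rangle$ are then at least one unit apart. Let $\chi$ equal one on $[-\frac13,\frac13]$, vanish outside $[-\frac23,\frac23]$, and interpolate linearly in between. Define a soft classifier and its error by
$$m_g(u)=\chi(\langle\theta,u-a_g\rangle),\qquad d_{gk}(e)=m_g(a_k+e)-\mathbb 1\{g=k\}.$$
Note that $d_{gk}(e)=0$ whenever $|\langle\theta,e\rangle|\le\frac13$. Only the tails of the error distribution matter for the bias.

**Case (R).** To see how those tails can be estimated, take two scalar groups centered at 0 and 1. A unit of the lower group with an error near 1 is hidden inside the upper group. A unit of the upper group with the same error lands near 2, where it can be counted. Some units near 2 instead come from the lower group with errors near 2, but those errors can be counted near 3, and so on. Only about $n\eta$ observations enter this calculation, so its noise is of order $\sqrt{n\eta}$.

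In general, let $g_+$ and $g_-$ maximize and minimize $\langle\theta,a_g\rangle$. With $\delta_v$ a point mass and $*$ convolution, define the series
$$\nu_\pm=\frac{\delta_{-a_{g_\pm}}}{p_{g_\pm}}*\sum_{\ell\ge0}(-\rho_\pm)^{*\ell},\qquad \rho_\pm=\sum_{g\ne g_\pm}\frac{p_g}{p_{g_\pm}}\,\delta_{a_g-a_{g_\pm}}.$$
Let $\hat F_\pm$ be the restriction of $n^{-1}\sum_j\delta_{u_j}*\nu_\pm$ to $\{e:\pm\langle\theta,e\rangle>\frac13\}$, and let $\hat F=\hat F_++\hat F_-$. This signed measure has finitely many atoms. Set
$$\hat Q_{gk}=\mathbb 1\{g=k\}+\int d_{gk}\,d\hat F,\qquad \tilde S_gh=\frac1n\sum_im_g(u_i)h(z_i),$$
$$B_{gkl}h=\frac1n\sum_im_l(u_i)\int d_{gk}(e)\,h(w_i,x_i,x_i'b+a_k+e)\,\hat F(de).$$
The corrected table is
$$\hat S_g(\vartheta)=\tilde S_g-\sum_{k,l}(\hat Q^{-1})_{kl}B_{gkl}.$$

**Case (P).** For $q=0,1$, let $N^q$ be the matrix with entries $n^{-1}\sum_i\mathbb 1\{g_i^P=g\}m_k(u_i)w_{i1}^q$. Let $\hat P$ have as columns the eigenvectors of $N^1(N^0)^{-1}$, scaled to sum to one and ordered to make $\hat P$ closest to the identity. The corrected table is
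$$\hat S_g(\vartheta)h=\frac1n\sum_i(\hat P^{-1})_{g,g_i^P}\,h(z_i).$$

### 3.2 Choosing the Labels

Let $\tilde g$ be the output of any initial classifier.

1. Compute $\vartheta^{(0)}=\Lambda(S^{\tilde g})$, and fix the $c\in\mathcal C$ that maximizes $\gamma_c(a^{(0)})$.
2. Iterate $\vartheta^{(j+1)}=\Lambda(\hat S(\vartheta^{(j)}))$ for $\lceil\log_2n\rceil$ steps, and call the result $\hat\vartheta$. At $\hat\vartheta$, let $\bar g_i$ minimize $|\langle\theta,u_i-a_g\rangle|$ over $g$.
3. Let $\hat\tau$ minimize the convex function
$$\Phi(\tau)=\|S^\tau-\hat S(\hat\vartheta)\|^2+\frac{V^2}{n^2}\sum_iH(z_i)^2(1-\tau_{i\bar g_i})$$
over probability vectors $\tau_1,\dots,\tau_n$. Draw $\hat g_i$ from $\hat\tau_i$, independently across units.

If any step is undefined, return $\tilde g$. The first term of $\Phi$ is the squared mismatch with the corrected moments. The second controls the noise from the final draw.

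## 4 Oracle Inference

The results hold along arbitrary sequences of DGPs. The quantities $T$, $\eta$, $\mathcal H$ and $V$ may vary with $n$, while $(G,K,\kappa,c_0,C_0,C_1)$ stay fixed.

**Theorem 1** *There are constants $\eta_0,\delta_0>0$, depending only on $(G,K,\kappa,c_0,C_0,C_1)$, with the following property. Suppose Assumptions 1–4 hold with $1/n\le\eta\le\eta_0$, and $n^{-1}\sum_i\mathbb 1\{\tilde g_i\ne g_i\}\le\delta_0$ with probability approaching one. Then, as $n\to\infty$,*
$$D(\hat g)=O_p\Big(V\sqrt{\eta/n}\Big),\qquad \frac1n\sum_iH(z_i)^2\,\mathbb 1\{\hat g_i\ne g_i\}=O_p(\eta).$$

The corresponding bound on the oracle's own sampling error is $V/\sqrt n$. Misclassification therefore adds an error that is smaller by a factor $\sqrt\eta$, regardless of the sample size. Since $H\ge1$, the second statement shows that the labels also remain individually accurate.

In case (R), if $\tilde g$ is accurate only up to a permutation of group names, the conclusion holds up to the same permutation. This follows by applying the proof to each of the $G!$ namings. In case (P), one may start from $\tilde g=g^P$. Without a proxy, GFE provides a starting point under a rank condition like that of Bonhomme and Manresa (2015).

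**Proposition 1** *Let Assumptions 1 and 2 hold. Suppose that, with probability approaching one, the following holds for every labeling $\check g$: the matrix $\Sigma$ computed within the $G^2$ cells defined by $(g_i,\check g_i)$ satisfies $\Sigma\succeq c_0\mathrm I_K$. There is a constant $\sigma_0>0$ such that, if $\sup_{|\theta|\le1}\mathbb E\langle\theta,\epsilon_i\rangle^2\le\sigma_0^2$, the GFE labels meet the accuracy requirement of Theorem 1 up to a permutation.*

The first implication concerns the regression itself. Hats denote least squares with the labels $\hat g$, and stars denote least squares with the true labels. Let $\mathrm{se}$ be the usual unit-clustered standard error of one slope coefficient.

**Corollary 1** *Under the conditions of Theorem 1, with $V$ bounded,*
$$|\hat\beta-\beta^*|+\max_g|\hat\alpha_g-\alpha_g^*|+|\widehat{\mathrm{se}}-\mathrm{se}^*|=O_p\big(\sqrt{\eta/n}\big).$$
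*If $\sqrt{\eta/n}/\mathrm{se}^*\xrightarrow{p}0$ and the oracle $t$-statistic is asymptotically standard normal, so is the feasible one.*

In Example 1, when $\mathrm{se}^*$ has its usual order $\sigma/\sqrt n$, the condition holds if $\sigma\to0$ and $n\sigma^2\to\infty$. In Example 2, when it has its usual order $(nT)^{-1/2}$, the condition holds if $T\to\infty$ and $T=o(n)$. In neither case is a minimum speed required of $\sigma\to0$ or $T\to\infty$. With $T$ and $\eta\le\eta_0$ both fixed, the estimator is still $\sqrt n$-consistent for the true coefficients.

The same labels can be used in other models. Let $\psi(z,g;\phi)$ be a moment function of fixed dimension, and let $\hat\psi(\phi)$ and $\psi^*(\phi)$ be its sample averages under the two sets of labels.

**Corollary 2** *Let the conditions of Theorem 1 hold, with $V$ bounded and $\eta\to0$. Suppose that, for all $g$ and $\phi$, each component of $\psi(\cdot,g;\phi)$ lies in a fixed multiple of $\mathcal H$. Then*
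$$\sup_\phi|\hat\psi(\phi)-\psi^*(\phi)|=o_p(n^{-1/2}),$$
*and any minimizer $\hat\phi$ of $|\hat\psi(\phi)|$ satisfies $|\psi^*(\hat\phi)|\le\inf_\phi|\psi^*(\phi)|+o_p(n^{-1/2})$. The sample averages of $\psi\psi'$ under the two sets of labels differ by $O_p(\eta)$, uniformly in $\phi$.*

Standard GMM theory defines the estimator only up to an $o_p(n^{-1/2})$ error in the criterion (Pakes and Pollard, 1989). Whenever that theory applies to the oracle problem, $\hat\phi$ therefore has the oracle's influence function. This covers, for example, a discrete choice model for a component of $w_i$ with group-specific coefficients.

Theorem 1 also shows that error rates can be estimated rather than calibrated. Suppose $w_i$ contains the label assigned by some other classifier, and $\mathcal H$ contains its indicators. For bounded $V$, cross-tabulating that label against $\hat g$ recovers its realized misclassification frequencies to order $\sqrt{\eta/n}$. In the local framework of González-Casasús (2026), frequencies of order $n^{-1/2}$ are thus estimated with error $O_p(n^{-3/4})$.

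## 5 The Limits of Classification

In this section, a classifier is any function of the observed data and of independent random numbers. The lower bounds already hold in the simplest model.

**Theorem 2** *Let $G=2$, $T=K=1$, $\mathcal H=\mathcal H_0$, $c_0\le1/5$, $C_0\ge3$ and $C_1\ge2$. There are constants $c_*,C_*>0$ such that the following hold whenever $C_*/n\le\eta\le c_*$.*

*(a) There is a DGP satisfying Assumptions 1, 2 and both parts of Assumption 3 under which every classifier has $\mathbb P\big(D\ge c_*\sqrt{\eta/n}\big)\ge c_*$.*

*(b) There are two DGPs satisfying Assumptions 1, 2 and 3(R), with the same $(\beta,\alpha,\pi)$, error distribution and regressor distribution, such that every rule $\hat g_i=f(z_i,U_i)$, with $f$ nonrandom and $U_i$ i.i.d. random numbers, has $\mathbb P(D\ge c_*\eta)\ge c_*$ under at least one of them.*

*(c) There are two DGPs satisfying Assumptions 1 and 2, with no proxy, such that every classifier has $\mathbb P(D\ge c_*\eta)\ge c_*$ under at least one of them.*

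*(d) The conclusion of (c) also holds under Assumption 3(R) if $e^{\lambda|\epsilon_i|}$ is replaced by $(1+|\epsilon_i|)^q$ in Assumption 2. Here $q>0$ is arbitrary, and the constants may depend on it.*

Part (a) shows that the rate in Theorem 1 is minimax optimal for bounded $V$. Part (b) explains where the $n^{-1/2}$ threshold comes from. It covers the known-parameter versions of $k$-means, of mixture classification with constant mixing weights, and of draws from the corresponding posterior. To do better, a rule must adapt to the dependence between groups and regressors. Parts (c) and (d) show that neither Assumption 3 nor, without a proxy, light tails can simply be dropped.

## 6 Conclusion

With separated groups and light-tailed errors, and with either a common error distribution or a suitable proxy, the oracle property does not require misclassification to vanish at any particular speed. Labels can be chosen so that an error rate of order $\eta$ distorts a whole class of sample moments by only $\sqrt{\eta/n}$, and no classifier does better in the worst case.

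The results are asymptotic, and the constants depend poorly on $G$. I have not studied numerical performance. The guarantee applies only to variables included in $z_i$ when the labels are computed. Weakly separated groups, lagged dependent variables and errors whose variance depends on the regressors lie outside the assumptions.

# Appendix

## A Proofs

Throughout, $C$ denotes a constant that depends only on $(G,K,\kappa,c_0,C_0,C_1)$ and may change between lines. I write "wpa1" for "with probability approaching one", and $\|\cdot\|_0$ for the table norm based on $\mathcal H_0$. For $\vartheta=(b,a,p)$, let
$$s=|\vartheta-\vartheta_0|=|b-\beta|+\max_g|a_g-\alpha_g|+\max_g|p_g-\pi_g|.$$
For independent pairs $(\xi_i,Z_i)$, symmetrization, Assumption 4(b) and Jensen's inequality give
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\big\{\xi_ih(Z_i)-\mathbb E[\xi_ih(Z_i)]\big\}\Big|\le2V\Big(\sum_i\mathbb E[\xi_i^2H(Z_i)^2]\Big)^{1/2}.\tag{A.1}$$

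**Lemma A.1** *There are positive constants $\gamma_0$, $s_0$ and $C_\theta\ge1/c_0$, depending only on $(G,c_0,C_0)$, with the following properties. Call $c\in\mathcal C$ good if $\gamma_c(\alpha)\ge\gamma_0/2$. On the ball $s\le s_0$, every maximizer of $\gamma_c(a)$ is good. For each good $c$, on this ball, $|\theta|\le C_\theta$, the map $\vartheta\mapsto\theta$ is $C$-Lipschitz, and $g_+$ and $g_-$ are constant.*

**Proof of Lemma A.1.** For $g\ne k$, consider the polynomial $\sum_lt^{l-1}\langle\alpha_l,\alpha_g-\alpha_k\rangle$. Its coefficients with $l=g$ and $l=k$ differ by $|\alpha_g-\alpha_k|^2$, so one has modulus at least $c_0^2/2$. By Lagrange interpolation, there is $\gamma_0>0$ such that the polynomial has modulus below $\gamma_0$ at no more than $G-1$ points of $[G^3]$. There are fewer than $G^2$ pairs $(g,k)$, hence $\max_c\gamma_c(\alpha)\ge\gamma_0$.

Each $\gamma_c$ is Lipschitz on bounded sets. Choose $s_0\le1$ so that $|\gamma_c(a)-\gamma_c(\alpha)|\le\gamma_0/4$ on the ball. Then every maximizer is good, and $\gamma_c(a)\ge\gamma_0/4$ for good $c$. This gives the claims on $\theta$. The projected centers never coincide on the ball, so their order is constant. ■

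Define
$$R=3G/c_0,\qquad r=1/(6C_\theta),\qquad\lambda=4C_\theta\log R,\tag{A.2}$$
and shrink $s_0$ so that $s_0\le c_0/2$ and $\lambda s_0\le c_0$. Fix a good $c$, and let $\theta_0$ be the direction at $\vartheta_0$. Put
$$\zeta_i=1+|w_i|+|x_i|+|\epsilon_i|,\qquad W_i=e^{\lambda|\epsilon_i|/2+c_0(|w_i|+|x_i|)/2},\qquad I_i=\mathbb 1\{|\langle\theta_0,\epsilon_i\rangle|>\tfrac16\}.$$
Conditioning on $g_i$ and using Assumptions 1 and 2 gives $\mathbb EW_i^2\le C$ and $\mathbb E[W_iI_i]\le C\eta$. Hence $n^{-1}\sum_iW_i\le C$ wpa1, and
$$L:=\frac1n\sum_iW_iI_i\quad\text{satisfies}\quad L=O_p(\eta)\quad\text{and}\quad L\le C\eta+o_p(1).\tag{A.3}$$
Also, $H(z_i)\le C\zeta_i^\kappa$, and each fixed power of $\zeta_i$ is at most $CW_i$.

Let $e_i=u_i-a_{g_i}$. Then $|e_i-\epsilon_i|\le s(1+|x_i|)$ and $|\langle\theta,e_i\rangle-\langle\theta_0,\epsilon_i\rangle|\le Cs\zeta_i$. Let $A_i$ indicate that $|\langle\theta,e_i\rangle|>\frac13$ or $|\langle\theta_0,\epsilon_i\rangle|>\frac13$. If $A_i=1$ and $I_i=0$, the two projections differ by at least $\frac16$. Thus
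$$A_i\le I_i+(Cs\zeta_i)^q,\qquad q=1,2.\tag{A.4}$$
If $A_i=0$, then $m_g(u_i)=\mathbb 1\{g_i=g\}$ at both $\vartheta$ and $\vartheta_0$. Consequently,
$$m_g(u_i)\text{ changes by at most }Cs\zeta_iA_i\text{ between }\vartheta_0\text{ and }\vartheta.\tag{A.5}$$

**Lemma A.2** *Let Assumptions 1–4 hold and fix a good $c$. If $\eta_0$ and $s_0$ are sufficiently small and $\eta\le\eta_0$, then:*

*(i) $\|\hat S(\vartheta_0)-S^*\|=O_p(V\sqrt{\eta/n})$.*

*(ii) Wpa1, $\|\hat S(\vartheta)-\hat S(\vartheta_0)\|\le C(Ls+s^2)$ simultaneously for all $\vartheta$ with $s\le s_0$.*

**Proof of Lemma A.2 in case (R).**

*Step 1: atoms.* Expand $\nu_\pm$ into atoms indexed by $\omega$, where $\omega$ records the sign and a sequence of $\ell$ groups other than $g_\pm$. Let $t_\omega$ be the mass and $v_\omega$ the location. There are at most $2G^\ell$ indices of length $\ell$. On the ball,
$$|t_\omega|\le C(3/c_0)^\ell,\qquad |v_\omega|\le C(1+\ell),$$
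and their Lipschitz constants in $\vartheta$ are at most $C(1+\ell)(3/c_0)^\ell$ and $C(1+\ell)$, respectively.

Because the projected centers are one unit apart and $g_\pm$ is extreme,
$$\pm\langle\theta,u_j+v_\omega\rangle\le\pm\langle\theta,e_j\rangle-\ell .$$
Hence
$$\text{the atom }u_j+v_\omega\text{ enters }\hat F\text{ only if }|\langle\theta,e_j\rangle|>\ell+\tfrac13.\tag{A.6}$$
For fixed $g,k,l$, write
$$B_{gkl}h=\frac1{n^2}\sum_{i,j}\sum_\omega t_\omega\,\xi_{ij\omega}\,h(Z_{ij\omega}),$$
where
$$\xi_{ij\omega}=m_l(u_i)\,d_{gk}(u_j+v_\omega)\,\mathbb 1\{\pm\langle\theta,u_j+v_\omega\rangle>\tfrac13\},\qquad Z_{ij\omega}=(w_i,x_i,x_i'b+a_k+u_j+v_\omega).$$
At $\vartheta_0$, (A.6) shows that $\xi_{ij\omega}\ne0$ implies $I_j=1$ and $\ell\le C_\theta|\epsilon_j|$. In that event $H(Z_{ij\omega})\le C(\zeta_i\zeta_j)^\kappa$. Bound powers of $1+|\epsilon_j|$ by $Ce^{\lambda|\epsilon_j|/4}$. Assumptions 1 and 2 then give, for all $i,j$ including $i=j$,
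$$\mathbb E[\xi_{ij\omega}^2H(Z_{ij\omega})^2]\le C\eta\,e^{-3\lambda\ell/(4C_\theta)}=C\eta R^{-3\ell}.$$
The masses of length $\ell$ sum in modulus to at most $CR^\ell$. Therefore
$$\sum_\omega|t_\omega|\big(\mathbb E[\xi_{ij\omega}^2H(Z_{ij\omega})^2]\big)^{1/2}\le C\sqrt\eta.\tag{A.7}$$
This bound also justifies exchanging sums and expectations below.

*Step 2: centering at $\vartheta_0$.* Let $\nu_\pm^{M}$ be the series truncated at $\ell=M$. Since $\sum_g\pi_g\delta_{\alpha_g}=\pi_{g_\pm}\delta_{\alpha_{g_\pm}}*(\delta_0+\rho_\pm)$, telescoping gives
$$\Big(\sum_g\pi_g\delta_{\alpha_g}\Big)*\nu_\pm^{M}=\delta_0-(-\rho_\pm)^{*(M+1)},$$
where $\delta_0$ here denotes the point mass at the origin. The last measure is supported on $\{v:\pm\langle\theta_0,v\rangle\le-M-1\}$. So if $f$ vanishes outside $\{\pm\langle\theta_0,e\rangle>\frac13\}$, then for every $e$,
$$\sum_g\pi_g\int f(\alpha_g+e+v)\,\nu_\pm(dv)=f(e).$$
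Under (R), $\epsilon_j$ is independent of $g_j$. For such $f$ of polynomial growth, it follows that $\mathbb E\int f(u_j+v)\,\nu_\pm(dv)=\mathbb Ef(\epsilon_j)$.

Apply this to the two tails of $d_{gk}$. First, $\mathbb E\hat Q=Q$, where $Q_{gk}=\mathbb E\,m_g(\alpha_k+\epsilon_i)$ and $|Q-\mathrm I|\le C\eta$. Second, define
$$J_{gk}h(w,x)=\mathbb E\big[d_{gk}(\epsilon_j)\,h(w,x,x'\beta+\alpha_k+\epsilon_j)\big].$$
Each term of $B_{gkl}h$ with $i\ne j$, summed over $\omega$, has mean
$$B^0_{gkl}h=\sum_{k'}Q_{lk'}\,\mathbb E\big[\mathbb 1\{g_i=k'\}J_{gk}h(w_i,x_i)\big].$$
Therefore
$$\sum_{k,l}(Q^{-1})_{kl}B^0_{gkl}h=\sum_k\mathbb E\big[\mathbb 1\{g_i=k\}J_{gk}h(w_i,x_i)\big]=\mathbb E(\tilde S_g-S_g^*)h.\tag{A.8}$$

*Step 3: fluctuations at $\vartheta_0$.* The multiplier $m_g(u_i)-\mathbb 1\{g_i=g\}$ is bounded in modulus by $I_i$. By (A.1), $\tilde S-S^*$ is within $O_p(V\sqrt{\eta/n})$ of its mean.

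For fixed $\omega$, the average of $\xi_{ij\omega}h(Z_{ij\omega})$ over $i\ne j$ equals the average, over all permutations of the sample, of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). Apply (A.1) to each such mean, use the triangle inequality, and sum over $\omega$ with (A.7). The terms with $i=j$ and the factor $(n-1)/n$ contribute at most $C\sqrt\eta/n$ in expectation, again by (A.7). Thus
$$\mathbb E\sup_h|B_{gkl}h-B^0_{gkl}h|\le CV\sqrt{\eta/n}.$$
The same bounds, with $h$ and $m_l$ replaced by one, give $\hat Q-Q=O_p(\sqrt{\eta/n})$. Since $Q^{-1}$ and $B^0$ are bounded, (A.8) proves (i).

*Step 4: dependence on $\vartheta$.* For the positive sign,
$$d_{gk}(e)\,\mathbb 1\{\langle\theta,e\rangle>\tfrac13\}=\chi\big(\langle\theta,a_k-a_g\rangle+\max\{\langle\theta,e\rangle,\tfrac13\}\big)-\mathbb 1\{g=k\},$$
and the negative sign is symmetric. The indicator therefore introduces no discontinuity.

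By (A.6), $\xi_{ij\omega}$ vanishes at both $\vartheta$ and $\vartheta_0$ unless $A_j=1$ and
$$\ell\le\ell_j:=C_\theta\{|\epsilon_j|+s_0(1+|x_j|)\}.$$
For the remaining terms, Step 1 and Assumption 4(a),(c) show that $t_\omega\xi_{ij\omega}h(Z_{ij\omega})$ changes by at most $Cs(3/c_0)^\ell(\zeta_i\zeta_j)^{\kappa+1}$. Summing over $i$, $j$ and $\omega$, the change in $B_{gkl}h$ is at most
$$Cs\Big(\frac1n\sum_i\zeta_i^{\kappa+1}\Big)\Big(\frac1n\sum_j\zeta_j^{\kappa+1}R^{\ell_j}A_j\Big).$$
By (A.2) and $\lambda s_0\le c_0$, we have $\zeta_j^{\kappa+2}R^{\ell_j}\le CW_j$. Hence (A.4) bounds the display by $C(Ls+s^2)$ wpa1, uniformly in $h$ and $\vartheta$.

The same calculation bounds the change in $\hat Q$, and shows that $\sup_h|B_{gkl}h|\le C$ wpa1. For $\tilde S$, use (A.5). Finally, for small $\eta_0$ and $s_0$, we have $|\hat Q-\mathrm I|\le\frac12$ on the whole ball wpa1, so inversion is Lipschitz. This proves (ii). ■

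**Proof of Lemma A.2 in case (P).** Let $P_{gl}=\mathbb P(g_i^P=g\mid g_i=l)$ and, at $\vartheta_0$, $Q_{kl}=\mathbb E[m_k(u_i)\mid g_i=l]$. Both matrices are within $C\eta$ of the identity. Given $g_i$, the variables $g_i^P$, $\epsilon_i$ and $w_{i1}$ are mutually independent. So at $\vartheta_0$,
$$\mathbb EN^q=P\,\mathrm{diag}(\pi_l\mu_l^q)\,Q',\qquad \mathbb EN^1(\mathbb EN^0)^{-1}=P\,\mathrm{diag}(\mu_l)\,P^{-1}.$$

Let $\Psi$ be the map from $N=(N^0,N^1)$ to $\hat P$. The $\mu_l$ are bounded and at least $c_0$ apart. By the implicit function theorem and compactness, $\Psi$ has bounded first and second derivatives on a ball of fixed radius around $(\mathrm{diag}(\pi_l),\mathrm{diag}(\pi_l\mu_l))$. For small $\eta_0$, this ball contains $\mathbb EN$, and $\Psi(\mathbb EN)=P$.

Split $N$ into diagonal and off-diagonal entries $(N_d,N_o)$. Since $\Psi=\mathrm I$ whenever $N_o=0$, its derivative in $N_d$ is at most $C|N_o|$. Hence, wpa1,
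$$|\hat P-P|\le C|N_o-\mathbb EN_o|+C|\mathbb EN_o|\,|N_d-\mathbb EN_d|.$$
For $g\ne k$ and any $l$, $P_{gl}Q_{kl}\le C\eta$. The summands of $N_o$ thus have means and second moments of order $\eta$, while those of $N_d$ have bounded variance. It follows that $\hat P-P=O_p(\sqrt{\eta/n})$.

Given $(z_i,g_i)$, the multiplier $(P^{-1})_{g,g_i^P}-\mathbb 1\{g_i=g\}$ has mean zero and second moment at most $C\eta$. By (A.1), the table computed with $P$ is within $O_p(V\sqrt{\eta/n})$ of $S^*$. Replacing $P$ by $\hat P$ changes it by at most $C|\hat P-P|\,n^{-1}\sum_iH(z_i)$. This proves (i).

By (A.4) and (A.5), $|N(\vartheta)-N(\vartheta_0)|\le Cs\,n^{-1}\sum_i\zeta_i^2A_i\le C(Ls+s^2)$ wpa1. Since $\Psi$ and inversion are Lipschitz, (ii) follows for small $s_0$. ■

**Proof of Theorem 1.**

*Step 1: the least squares map.* Let $S^0=\mathbb ES^*$. By Assumption 1(a), $\Lambda(S^0)=\vartheta_0$, and by (A.1), $\|S^*-S^0\|_0=O_p(n^{-1/2})$. The map $\Lambda$ is built from sums, products and inner products of quantities controlled by $\|\cdot\|_0$, and from the inverses of $p_g$ and $\Sigma$. These inverses are bounded at $S^0$. Hence $\Lambda$ is $C$-Lipschitz on a $\|\cdot\|_0$-ball around $S^0$ whose radius does not depend on $T$.

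By the Cauchy–Schwarz inequality, $\|S^{\tilde g}-S^*\|_0\le C\sqrt{\delta_0}$ wpa1. Thus $|\vartheta^{(0)}-\vartheta_0|\le C\sqrt{\delta_0}$ wpa1. For small $\delta_0$, the selected $c$ is good by Lemma A.1. Since $\mathcal C$ is finite, (A.3) and Lemma A.2 hold for the selected $c$.

*Step 2: contraction.* Let $Y_n=\|\hat S(\vartheta_0)-S^0\|_0$. Lemma A.2(i), applied to $\mathcal H_0$, gives $Y_n=O_p(n^{-1/2})$. Write $s^{(j)}=|\vartheta^{(j)}-\vartheta_0|$. By Lemma A.2(ii) and (A.3), we can choose $s_1\le s_0$ and $\eta_0$ so that, wpa1, $s^{(j)}\le s_1$ implies
$$s^{(j+1)}\le CY_n+C(L+s_1)s^{(j)}\le CY_n+\tfrac12s^{(j)}\le s_1.$$
Choose $\delta_0$ so that $s^{(0)}\le s_1$ wpa1, and reduce $\eta_0$ below $\delta_0/2$. After $\lceil\log_2n\rceil$ steps,
$$|\hat\vartheta-\vartheta_0|\le2CY_n+1/n=O_p(n^{-1/2}).$$
Lemma A.2 and $\eta\ge1/n$ then yield
$$\|\hat S(\hat\vartheta)-S^*\|=O_p\Big(V\sqrt{\eta/n}+\eta/\sqrt n+1/n\Big)=O_p\Big(V\sqrt{\eta/n}\Big).\tag{A.9}$$

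*Step 3: matching.* If $A_i=0$ at $\hat\vartheta$, then $\bar g_i=g_i$. By (A.4) with $q=2$,
$$\frac1n\sum_iH(z_i)^2\,\mathbb 1\{\bar g_i\ne g_i\}=O_p(\eta+1/n)=O_p(\eta).\tag{A.10}$$
The true labels are feasible in the minimization of $\Phi$. By (A.9) and (A.10), their objective value is $O_p(V^2\eta/n)$. Hence $\Phi(\hat\tau)=O_p(V^2\eta/n)$.

*Step 4: rounding.* Condition on everything except the final draws. The variables $\mathbb 1\{\hat g_i=g\}-\hat\tau_{ig}$ are independent across $i$ and centered, with variances at most $1-\hat\tau_{i\bar g_i}$. By (A.1), the conditional mean of $\|S^{\hat g}-S^{\hat\tau}\|$ is at most $2G\,\Phi(\hat\tau)^{1/2}$. Since
$$D(\hat g)\le\|S^{\hat g}-S^{\hat\tau}\|+\Phi(\hat\tau)^{1/2}+\|\hat S(\hat\vartheta)-S^*\|,$$
the first claim follows. The conditional mean of $n^{-1}\sum_iH(z_i)^2\mathbb 1\{\hat g_i\ne\bar g_i\}$ is at most $n\Phi(\hat\tau)/V^2=O_p(\eta)$. Together with (A.10), this gives the second claim. ■

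**Proof of Proposition 1.** Let $(\tilde\beta,\tilde\alpha,\tilde g)$ be the GFE estimator. Put $d_i=\tilde\alpha_{\tilde g_i}-\alpha_{g_i}$ and $\Delta_i=x_i'(\tilde\beta-\beta)+d_i$, and write $\|\Delta\|_n^2=n^{-1}\sum_i|\Delta_i|^2$. Optimality gives $\|\Delta\|_n^2\le2n^{-1}\sum_i\langle\epsilon_i,\Delta_i\rangle$.

Since $d_i$ is constant on each of the $G^2$ cells, the rank condition gives $c_0|\tilde\beta-\beta|^2\le\|\Delta\|_n^2$. Hence $\|d\|_n\le C\|\Delta\|_n$ wpa1. Next, $n^{-1}\sum_i\langle\epsilon_i,x_i^k\rangle=O_p(n^{-1/2})$. The Cauchy–Schwarz inequality within and across cells gives
$$\Big|\frac1n\sum_i\langle\epsilon_i,d_i\rangle\Big|\le G\hat\sigma\|d\|_n,\qquad\hat\sigma^2=\sup_{|\theta|\le1}\frac1n\sum_i\langle\theta,\epsilon_i\rangle^2.$$
The sample second-moment operator of $\epsilon_i$ has mean squared Hilbert–Schmidt error at most $\mathbb E|\epsilon_i|^4/n$, so $\hat\sigma^2\le\sigma_0^2+o_p(1)$. Combining these bounds gives $\|d\|_n^2\le C\sigma_0^2+o_p(1)$.

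For small $\sigma_0$, the fraction of units with $|d_i|\ge c_0/2$ is thus below $\min\{\delta_0,c_0/2\}$ wpa1. Each of the $G$ disjoint open balls of radius $c_0/2$ around the true centers then contains an estimated center, and hence exactly one. Under this matching, every unit with $|d_i|<c_0/2$ is correctly labeled. ■

**Proof of Corollary 1.** The bound for the coefficients follows from the Lipschitz property of $\Lambda$. The same bound holds for $\Sigma^{-1}$ and $\bar x_g$. The standard error is $n^{-1/2}(n^{-1}\sum_i\varphi_i^2)^{1/2}$, where $\varphi_i$ is the relevant entry of
$$\Sigma^{-1}(x_i-\bar x_g)(y_i-x_i'b-a_g)/T,$$
evaluated at the label $g$ of unit $i$. Wpa1,
$$|\hat\varphi_i-\varphi_i^*|\le CH(z_i)\big(D(\hat g)+\mathbb 1\{\hat g_i\ne g_i\}\big)\quad\text{for all }i.$$
The triangle inequality and Theorem 1 give $|\widehat{\mathrm{se}}-\mathrm{se}^*|=n^{-1/2}O_p(\sqrt\eta)$. Slutsky's theorem gives the last claim. ■

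**Proof of Corollary 2.** Summing over groups bounds $\sup_\phi|\hat\psi(\phi)-\psi^*(\phi)|$ by a constant times $D(\hat g)=o_p(n^{-1/2})$. Using this bound twice gives the statement on $\hat\phi$. The entries of $\psi\psi'$ are bounded by a constant times $H^2$, so the last claim follows from the second part of Theorem 1. ■

**Proof of Theorem 2.** In every example, $\beta=0$ and $w_i=x_i$ is uniform on $\{-1,1\}$. For (a)–(c), let $\varrho=\eta e^{-\lambda}/2$.

Define two DGPs $\mathbb P_\pm$ as follows. Let $(\alpha_1,\alpha_2)=(0,1)$ and $\mathbb P_\pm(g_i=2\mid x_i)=\frac12\pm x_i/4$. The error is independent of $(x_i,g_i)$. It equals $1$ and $-1$ with probability $\varrho$ each, and is zero otherwise. Both DGPs satisfy Assumptions 1, 2 and 3(R).

(a) Take $\mathbb P_+$ and add a proxy that is wrong independently with probability $\eta$. Then 3(P) also holds. Let $\tau_i$ be the probability that $g_i=2$ given the observed data. For each $x$, the event $\{y_i=0,\ g_i^P=2\}$ occurs jointly with either group with conditional probability at least $\varrho/8$. Hence $\mathbb E[\tau_i(1-\tau_i)]\ge\varrho/16$. By Chebyshev's inequality, for large $C_*$,
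$$v:=\sum_i\tau_i(1-\tau_i)\ge n\varrho/32\ge1$$
with probability at least $\frac12$.

Condition on the data and on the classifier's random numbers. Then $X=\sum_i(\mathbb 1\{g_i=2\}-\mathbb 1\{\hat g_i=2\})$ is a shifted sum of independent Bernoulli variables, with variance $v$ and some mean $m$. When $v\ge1$,
$$\mathbb EX^4\le8(3v^2+v+m^4)\le32(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(X^2\ge v/2)\ge1/128$. Since $D\ge|X|/n$, the claim follows.

(b) Let $p_1(x)$ and $p_2(x)$ be the rule's error probabilities given $x$ in groups 1 and 2. They are the same under $\mathbb P_+$ and $\mathbb P_-$. Each group puts mass at least $\varrho$ on each of $y=0$ and $y=1$, so $p_1(x)+p_2(x)\ge2\varrho$.

The variable $X_i=x_i(\mathbb 1\{\hat g_i=2\}-\mathbb 1\{g_i=2\})$ satisfies
$$\mathbb E_\pm X_i=\mathbb E\Big[x_i\Big\{\Big(\frac12\mp\frac{x_i}4\Big)p_1(x_i)-\Big(\frac12\pm\frac{x_i}4\Big)p_2(x_i)\Big\}\Big].$$
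With $\bar p=\mathbb E[p_1(x_i)+p_2(x_i)]\ge2\varrho$, the two means differ by $\bar p/2$. Under one DGP, the mean therefore has modulus at least $\bar p/4$, while the variance is at most $\bar p$. For large $C_*$, Chebyshev's inequality gives $D\ge|n^{-1}\sum_iX_i|\ge\bar p/8$ with probability at least $\frac12$.

(c) Let $x_i$ be independent of $(y_i,g_i)$, and let $y_i$ be uniform on $\{0,1\}$. In the first DGP, $g_i=1+y_i$. In the second, each unit with $y_i=1$ is instead placed in group 1 with probability $2\varrho$. Set $\alpha_g=\mathbb E[y_i\mid g_i=g]$. For small $c_*$, both DGPs satisfy Assumptions 1 and 2. They give the data the same distribution, while their values of $\pi_2$ differ by $\Delta=\varrho$.

Let
$$Y=\frac1n\sum_i\big(\mathbb 1\{g_i=2\}-\mathbb 1\{y_i>\tfrac12\}\big),$$
and define $\hat Y$ likewise with $\hat g_i$. The two means of $Y$ differ by $\Delta$, and its variance is at most $C\varrho/n$ under both DGPs. The distribution of $\hat Y$ is the same under both. So under one of them, $|\hat Y-\mathbb EY|\ge\Delta/2$ with probability at least $\frac12$. For large $C_*$, Chebyshev's inequality then gives $D\ge|\hat Y-Y|\ge\Delta/4$ with probability at least $\frac14$.

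(d) For small $\varrho>0$, set $\Delta=\varrho/18$ and consider the generating functions
$$M_1(t)=\frac{2+t}3,\qquad M_2(t)=M_1(t)+\Delta(t-1),$$
$$F_1(t)=(1-\varrho)\frac{M_2(t)}{M_1(t)}+\varrho\frac{M_2(t)}{2-t},\qquad F_2(t)=1-\varrho+\varrho\frac{M_1(t)}{2-t}.$$
Then $M_1F_1=M_2F_2$ and $F_1(1)=F_2(1)=1$. The coefficient of $t^j$ in $M_2/M_1-1=3\Delta(t-1)/(2+t)$ has modulus at most $\frac92\Delta2^{-j}=\varrho2^{-j-2}$. The coefficient of $t^j$ in $\varrho M_2/(2-t)$ is at least $\varrho2^{-j-2}$. So $F_1$ and $F_2$ both generate probability distributions on the nonnegative integers, with mass at most $C\varrho2^{-j}$ at each $j\ge1$.

In DGP $k$, draw $g_i-1$ from $M_k$ and $\xi_i$ from $F_k$, independently of each other and of $x_i$. Set $y_i=g_i-1+\xi_i$, $\epsilon_i=\xi_i-\mathbb E\xi_i$ and $\alpha_g=g-1+\mathbb E\xi_i$. Since $\mathbb E\xi_i\le C\varrho$, Assumptions 1 and 3(R) hold for small $\varrho$. The polynomial version of Assumption 2 holds when $\varrho$ is a sufficiently small multiple of $\eta$, depending on $q$.

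The data have the same distribution under both DGPs, and the values of $\pi_2$ differ by $\Delta$. The rule $\mathbb 1\{y_i>\frac12\}$ errs with probability at most $C\varrho$. The argument in (c) completes the proof. ■
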